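# Throughput Optimality of Hybrid Half- and Full-Duplex Scheduling by Counting Idle Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Greedy Maximal Scheduling (H-GMS) is a random-access algorithm for a single-channel network in which one access point serves half-duplex and full-duplex users. Chen, Diakonikolas, Ghaderi, and Zussman proved its throughput optimality through fluid limits, with separate arguments for weight functions that grow more slowly and more quickly than $\log x$. We give a short proof that needs only the law of large numbers and Foster's criterion. Its main step is that, when some queue is long, every idle slot has a fixed probability of being the last idle slot of a long time window. For i.i.d. arrivals with finite means, the proof covers every nonnegative, nondecreasing, unbounded weight function, including the previously excluded $\log(1+x)$. We also show that unboundedness is necessary.

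## I. Introduction

A full-duplex (FD) user can exchange packets with an access point (AP) in both directions at once, whereas a half-duplex (HD) user cannot. For networks containing both kinds of users, Chen, Diakonikolas, Ghaderi, and Zussman [1] introduced the H-GMS algorithm. After an idle slot, the AP polls either an uplink (UL) or the downlink (DL) with the longest queue. The polled link takes and keeps the channel with a probability that increases with its queue length, according to a *weight function* $f$. The main theorem of [1] says that H-GMS is throughput-optimal if $f(x)/\log x$ has a limit other than $1$.

The proof in [1] constructs fluid limits, computes the stationary law of the schedule with the queues frozen, and then distinguishes two regimes.

**Slowly growing weights.** The schedule reaches equilibrium before the queues change appreciably. This requires a spectral bound on the mixing time, adapted from [2].

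**Quickly growing weights.** A link keeps the channel until its fluid queue is empty, and another link then takes over at once. This requires capture estimates, adapted from [3].

Finally, stability is transferred from the fluid limits to the Markov chain as in [4].

In this paper, we show that none of these steps is needed. Stability does not depend on which link holds the channel, provided that its queue exceeds a fixed threshold. It therefore suffices to count the slots in which this fails. If one queue starts long enough, their expected number in a window is bounded by a constant *that does not depend on the length of the window*. A long window then has negative drift.

Our contribution is thus *one elementary proof for all nonnegative, nondecreasing, unbounded weight functions*, under i.i.d. arrivals. It includes $f(x)=\log(1+x)$, which is the default in the simulations of [1] but lies outside the theorem there. The wording of that theorem also admits bounded weight functions, which its proof does not treat. We show that the conclusion fails for them, so nothing is lost by excluding them.

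Section II reviews earlier work, and Section III sets up the model. Section IV states the algorithm and the theorem, which is proved in Section V. Section VI treats bounded weights, and Section VII concludes.

## II. Related Work

H-GMS builds on queue-based CSMA [5], [6]. In general interference graphs, aggressive weight functions can make such algorithms unstable [3]. Our argument uses the special structure of a single collision domain. Our Lyapunov function is the one applied to fluid limits in [1]. It appears earlier in the discussion of complete partite graphs in [3], a setting also studied in [7].

Closest to our approach is a remark of Castiel, Borst, Miclo, Simatos, and Whiting [8, Secs. 2.1 and 2.4.1] on continuous-time CSMA over a complete interference graph. They state, without a detailed proof, that throughput optimality holds whenever the activation rate tends to $1$ and the deactivation rate tends to $0$. For polynomial rates, they point to Foster's criterion with the total queue length. Their model has no FD pairs, and the remark does not estimate the time lost to idleness or to empty queues. That estimate is our main step.

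The principle that long service periods make switching losses negligible is familiar from polling systems, as in the work of Foss and Last [9], [10], and from scheduling with reconfiguration delays [11]. Drift over several slots and last-exit decompositions are standard Markov chain tools [12]. We combine these ideas to obtain a direct proof for H-GMS.

## III. Model and Preliminaries

### A. Network Model

We use the model of [1]. An FD AP shares one channel with $N$ users. Each user has a UL and a DL, and $\mathcal E$ is the set of these $2N$ links. We partition $\mathcal E$ into *groups*: the two links of an FD user form one group, and each link of an HD user forms a group by itself. Links can be active together only if they belong to the same group.

### B. Traffic Model, Schedule, and Queues

In slot $t\ge1$, link $l$ receives $A_l(t)$ packets. Arrivals are independent across links and i.i.d. over slots, as is implicit in the Markov chain formulation of [1]. They have finite means $\lambda_l$. The boundedness of arrivals assumed in [1] will not be needed.

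The schedule $\mathbf X(t)\in\{0,1\}^{\mathcal E}$ indicates the active links. With $[\cdot]^+$ denoting the coordinatewise positive part, the queues satisfy

$$
\mathbf Q(t)=[\mathbf Q(t-1)+\mathbf A(t)-\mathbf X(t)]^+ . \tag{1}
$$

Thus $\mathbf Q(t-1)$ is the queue vector at the beginning of slot $t$.

### C. Capacity Region and Stability

For $\mathbf x\in\mathbb R_+^{\mathcal E}$, define

$$
V(\mathbf x)=\sum_{\text{groups }G}\ \max_{l\in G}x_l .
$$

The function $V$ is monotone, subadditive, and positively homogeneous. The capacity region is $\Lambda_{\text{HD-FD}}=\{\boldsymbol\lambda\ge\mathbf 0:V(\boldsymbol\lambda)\le1\}$, so $V(\boldsymbol\lambda)<1$ in its interior. An algorithm is *throughput-optimal* if the system is positive recurrent for every $\boldsymbol\lambda$ in this interior.

We use the following standard form of Foster's criterion [12], [13]. Its proof is recalled in the Appendix.

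**Proposition 1.** *Let $Z$ be a Markov chain on a countable set, $W$ a nonnegative real function, and $F$ a finite set of states. Suppose that $\mathbb E_z[W(Z(1))]$ is finite for $z\in F$ and at most $W(z)-1$ for $z\notin F$. If $o\in F$ can be reached from every state, then $\min\{k\ge1:Z(k)=o\}$ has finite mean from every initial state.*

## IV. Scheduling Algorithm and Main Result

### A. The H-GMS Algorithm

Fix positive access probabilities $\alpha_1,\dots,\alpha_N,\alpha_{\rm AP}$ with sum $1$, and let $\alpha$ be the smallest of them. Given a nonnegative nondecreasing weight function $f$, put

$$
p(x)=\frac{e^{f(x)}}{1+e^{f(x)}}\in(0,1).
$$

**Algorithm 1 (H-GMS [1], slot $t$).**

1. If slot $t-1$ was idle, draw an *initiator*. It is the UL of user $i$ with probability $\alpha_i$, and the DL with the longest queue with probability $\alpha_{\rm AP}$. Ties are broken by a fixed rule. If slot $t-1$ was not idle, keep its initiator.
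2. Let $l$ be the initiator. With probability $p(Q_l(t-1))$, all links in the group of $l$ are active in slot $t$. Otherwise, $\mathbf X(t)=\mathbf 0$ and the slot is *idle*.

The largest queue length in the network is attained by a UL or by the longest DL. This gives the only property of the draw that we use:

**(P)** *After an idle slot, whatever the past, the next initiator has a longest queue in the network with probability at least $\alpha$.*

### B. Main Result: Throughput Optimality of H-GMS

Let $Y(t)=0$ if slot $t$ is idle, and let $Y(t)$ be its initiator otherwise. Then $Y(t)$ determines $\mathbf X(t)$ and also records which link of an active FD pair controls the channel. The system Markov chain is $(Y(t),\mathbf Q(t))$. Its *empty state* $o=(0,\mathbf 0)$ corresponds exactly to $(\mathbf X,\mathbf Q)=(\mathbf 0,\mathbf 0)$.

**Theorem 1.** *Let $f$ be nonnegative, nondecreasing, and unbounded. Let the arrivals be as in Section III-B, with $\boldsymbol\lambda\in\operatorname{int}(\Lambda_{\text{HD-FD}})$. Then the system Markov chain under H-GMS is positive recurrent. More precisely, from every initial state, the first time $t\ge1$ at which it is in the empty state has finite mean.*

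## V. Proof of Theorem 1 via Counting Idle Slots

The proof has three parts: (i) a sample-path bound on $V$ in terms of the number of bad slots, defined below, (ii) a bound on the expected number of bad slots, and (iii) Foster's criterion.

Let $\bar{\mathbf A}=(\mathbf A(1)+\dots+\mathbf A(T))/T$. By the law of large numbers in $L^1$,

$$
\mathbb E[V(\bar{\mathbf A})]\le V(\boldsymbol\lambda)+\sum_l\mathbb E|\bar A_l-\lambda_l|\ \longrightarrow\ V(\boldsymbol\lambda)<1\qquad(T\to\infty).
$$

We can therefore fix an integer $T\ge1$ such that

$$
\mathbb E\big[V(\mathbf A(1)+\dots+\mathbf A(T))\big]\le T-1. \tag{2}
$$

Call a slot *bad* if it is idle or if its initiator has fewer than $T$ packets at the beginning of the slot. Consider the window of slots $1,\dots,n$, where $n=mT$, divided into $m$ consecutive *frames* of $T$ slots. Let $\mathbf S_k$ be the vector of arrivals in frame $k$, and let $B$ be the number of bad slots in the window.

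**Part (i): Frames Without Bad Slots.**

**Lemma 1.** *On every sample path,*

$$
V(\mathbf Q(n))\le V(\mathbf Q(0))+\sum_{k=1}^m V(\mathbf S_k)-T(m-B).
$$

*Proof.* Let $\mathbf q$ be the queue vector at the beginning of frame $k$, and let $\mathbf D$ be the sum of the schedules in that frame. Induction on (1) gives $\mathbf Q(kT)\le[\mathbf q-\mathbf D]^++\mathbf S_k$. Hence

$$
V(\mathbf Q(kT))\le V([\mathbf q-\mathbf D]^+)+V(\mathbf S_k).
$$

The first term on the right is always at most $V(\mathbf q)$.

Suppose that the frame has no bad slot. Then it has a single initiator $l$, with $q_l\ge T$, and the group of $l$ is active in all $T$ slots. Passing from $\mathbf q$ to $[\mathbf q-\mathbf D]^+$ lowers the maximum over this group by exactly $T$, so the first term equals $V(\mathbf q)-T$.

At least $m-B$ frames have no bad slot. Summing over the frames proves the lemma. ∎

**Part (ii): The Number of Bad Slots.**

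**Lemma 2.** *For every window length $n$ there is a $K\ge n$ such that, from every initial state with $\max_lQ_l(0)\ge K$,*

$$
\mathbb E[B]\le b:=\frac{2}{\alpha\,(1-p(T))}.
$$

*Proof.* Since $p(x)\to1$, we can choose an integer $K\ge n$ with $p(K-n)^n\ge1/2$.

Suppose that slot $t<n$ is idle. A queue loses at most one packet per slot, so $\max_lQ_l(t)\ge K-t$. By (P), with probability at least $\alpha$ the next initiator has at least $K-t$ packets. Its queue then stays at or above $K-n$ until time $n$. It is therefore active in all of the slots $t+1,\dots,n$ with probability at least $p(K-n)^n\ge1/2$. Thus

$$
\mathbb P\{t\text{ is the last idle slot of the window}\}\ \ge\ \frac{\alpha}{2}\,\mathbb P\{t\text{ is idle}\},
$$

and this is trivially true for $t=n$ as well. The events on the left are disjoint, so

$$
\sum_{t=1}^n\mathbb P\{t\text{ is idle}\}\le\frac2\alpha. \tag{3}
$$

Now condition on the history before slot $t$ and on the initiator of slot $t$. If the initiator has fewer than $T$ packets, the slot is idle with probability at least $1-p(T)$. Otherwise, the slot is bad exactly when it is idle. Averaging gives

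$$
\mathbb P\{t\text{ is idle}\}\ge(1-p(T))\,\mathbb P\{t\text{ is bad}\}.
$$

Summing over $t$ and using (3) proves the lemma. ∎

**Part (iii): Stability of the Queues.**

The constant $b$ does not depend on $n$. Fix an integer $m\ge Tb+1$, put $n=mT$, and take $K$ from Lemma 2. Let $F$ be the finite set of states in which every queue is shorter than $K$. For an initial state outside $F$, the two lemmas and (2) give

$$
\mathbb E[V(\mathbf Q(n))]-V(\mathbf Q(0))\ \le\ m(T-1)-T(m-b)\ =\ Tb-m\ \le\ -1 .
$$

For an initial state in $F$, the expectation is finite because the arrivals have finite means.

It remains to check that $o$ can be reached from every state. A slot has no arrivals with probability at least $\prod_l(1-\lambda_l)>0$. By (P) and $0<p<1$, the system can then alternate between idling and serving a longest queue until it is empty. It can stay at $o$ until the next multiple of $n$.

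Proposition 1 now applies to $Z(k)=(Y(kn),\mathbf Q(kn))$ with $W(y,\mathbf q)=V(\mathbf q)$. This sampled chain, and hence the original one, reaches $o$ in finite mean time from every state. Theorem 1 is proved. ∎

**Remark 1.** The variant H-GMS-R of [1] polls a uniformly random DL in place of the longest one. It satisfies (P) with $\alpha=\min\{\alpha_1,\dots,\alpha_N,\alpha_{\rm AP}/N\}$, so Theorem 1 holds for it with the same proof.

## VI. Necessity of an Unbounded Weight Function

A bounded increasing function, such as $f(x)=2-e^{-x}$, formally meets the condition $\lim f(x)/\log x<1$ of [1]. The proof in [1] treats only positive limits, for which $f$ is unbounded. The next proposition shows that unboundedness must be read into the statement. Theorem 1 therefore covers every nonnegative nondecreasing weight function for which H-GMS is throughput-optimal.

**Proposition 2.** *Let $f$ be bounded, so that $\bar p=\sup_xp(x)<1$. If the arrivals are as in Section III-B and $\bar p<V(\boldsymbol\lambda)<1$, then the total queue length under H-GMS tends to infinity almost surely.*

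*Proof.* Implement Step 2 with i.i.d. uniform variables $U(t)$ on $[0,1]$, activating the group when $U(t)\le p(Q_l(t-1))$. From each group, choose one link of largest arrival rate. The chosen links have total arrival rate $V(\boldsymbol\lambda)$. At most one of them is served in slot $t$, and none is served if $U(t)>\bar p$. By the strong law of large numbers, almost surely

$$
\liminf_{t\to\infty}\frac1t\sum_lQ_l(t)\ge V(\boldsymbol\lambda)-\bar p>0 . \qquad ∎
$$

## VII. Conclusion

Under i.i.d. arrivals, H-GMS with a nonnegative nondecreasing weight function is throughput-optimal exactly when that function is unbounded. In the proof, the growth rate of $f$ affects only the size of the finite set $F$, which is why slow and fast weights need no separate treatment. We have not tried to optimize the constants, and we do not address sharp delay bounds.

## References

[1] T. Chen, J. Diakonikolas, J. Ghaderi, and G. Zussman, "Hybrid scheduling in heterogeneous half- and full-duplex wireless networks," arXiv:1801.01108. Preliminary version in *Proc. IEEE INFOCOM*, 2018.

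[2] J. Ghaderi and R. Srikant, "The impact of access probabilities on the delay performance of Q-CSMA algorithms in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, pp. 1063–1075, 2013.

[3] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," *Stochastic Systems*, vol. 4, no. 1, pp. 81–156, 2014.

[4] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, no. 1, pp. 49–77, 1995.

[5] J. Ghaderi and R. Srikant, "On the design of efficient CSMA algorithms for wireless networks," in *Proc. IEEE CDC*, 2010.

[6] J. Ni, B. Tan, and R. Srikant, "Q-CSMA: Queue-length-based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 20, no. 3, 2012.

[7] M. Feuillet, A. Proutiere, and P. Robert, "Random capture algorithms: Fluid limits and stability," in *Proc. ITA*, 2010.

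[8] E. Castiel, S. Borst, L. Miclo, F. Simatos, and P. Whiting, "Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms," arXiv:1904.03980.

[9] S. Foss and G. Last, "Stability of polling systems with exhaustive service policies and state-dependent routing," *Ann. Appl. Probab.*, vol. 6, no. 1, pp. 116–137, 1996.

[10] S. Foss and G. Last, "On the stability of greedy polling systems with general service policies," *Probab. Eng. Inform. Sci.*, vol. 12, no. 1, pp. 49–68, 1998.

[11] G. Çelik, S. C. Borst, P. A. Whiting, and E. Modiano, "Dynamic scheduling with reconfiguration delays," *Queueing Systems*, 2016.

[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[13] F. G. Foster, "On the stochastic matrices associated with certain queuing processes," *Ann. Math. Statist.*, vol. 24, no. 3, pp. 355–360, 1953.

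## Appendix: Proof of Proposition 1

Let $\tau=\min\{k\ge1:Z(k)\in F\}$. From $z\notin F$, the process $W(Z(k\wedge\tau))+k\wedge\tau$ is a nonnegative supermartingale, so $\mathbb E_z[\tau]\le W(z)$. From $z\in F$, conditioning on the first step gives

$$
\mathbb E_z[\tau]\le c:=1+\max_{z'\in F}\mathbb E_{z'}[W(Z(1))]<\infty .
$$

The successive visits to $F$ form a finite Markov chain in which $o$ can be reached from every state. The number $M\ge1$ of steps that this chain takes to visit $o$ therefore has finite mean. By the strong Markov property, these steps take expected total time at most $c\,\mathbb E[M]$. Adding the time needed to enter $F$ completes the proof. ∎
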